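# Finite-time linear-quadratic optimal control of partial differential-algebraic equations of any finite resolvent index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-time linear-quadratic control of partial differential-algebraic equations $\frac{d}{dt}Ex=Ax+Bu$ whose resolvent $(sE-A)^{-1}$ grows at most polynomially on a right half-plane. The input space may be infinite-dimensional, and no Weierstraß form is assumed. The weights are nonnegative, and the final cost depends on $Ex(t_f)$. The optimal cost is shown to be the maximal solution of a differential Riccati equation in Lur'e form, and the only solution with an approximately solvable closed loop. The equation holds almost everywhere when there is no final cost, and in the sense of measures otherwise. A control is optimal exactly when it satisfies the associated implicit feedback law.

If the control weight is coercive and the running cost dominates the final cost, every initial value with finite cost has a unique optimal control. The maximal solution is then a limit of solutions of classical Riccati equations built from $(E-\varepsilon A)^{-1}$, with no projections. For initial values of smooth trajectories and no final cost, the error is $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ at every index. An example attains this order.

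**Key words.** Partial differential-algebraic equations, higher index, linear-quadratic optimal control, differential Riccati equation, Lur'e equation, regularization.

## 1. Introduction

Partial differential-algebraic equations (PDAEs) describe distributed systems in which evolution is coupled with constraints. Incompressible flow, circuits containing transmission lines and parabolic-elliptic systems are standard examples.

The index of such a system measures how many derivatives of the input can occur in its solution. In infinite dimensions there are several inequivalent indices [7]. Higher index causes two difficulties for optimal control. A square integrable input may produce a distribution, and a splitting into dynamical and algebraic parts, known as a Weierstraß form, need not exist.

In finite dimensions, linear-quadratic (LQ) control is well understood at every index. Petreczky and Zhuk [14] and Ilchmann et al. [9] reduce it to a problem for ordinary differential equations. Reis and Voigt [16] treat the infinite horizon with a Lur'e equation posed on the space of consistent values.

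For PDAEs on a finite horizon, Alalabi and Morris [1] derived a feedback law and a Riccati-like equation. They assume a Weierstraß form of nilpotency degree 1, a block-diagonal state weight and a coercive control weight. Their equation requires the projected state weight, and they leave higher index and singular control weights open. Gernandt and Reis [8] use Popov operators for systems of index at most one with a bounded transfer function. Reis and Schaller [15] obtain existence and optimality conditions for system nodes. On the infinite horizon, Opmeer and Staffans [12, 13] derive algebraic Riccati equations for a very general class of PDAEs, including singular costs. Their method, the Cayley transform to discrete time, does not preserve a finite horizon.

This paper extends the Riccati and feedback theory of [1] to every finite complex resolvent index. There are three results.

- **Riccati equation and feedback** (Theorem 4.4). For nonnegative weights, with final cost depending on $Ex(t_f)$, a Riccati equation in Lur'e form characterizes the optimal cost and all optimal controls. No Weierstraß form, block structure or coercivity is needed. Under a coercivity condition, an optimal control exists and is unique whenever the cost can be made finite (Theorem 3.2).
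- **Calculation without projections** (Theorem 5.2). For a coercive control weight and a dominated final cost, classical Riccati equations with bounded coefficients yield the optimal cost and control in the limit. The initial value must have finite cost on a slightly longer horizon. With no final cost and consistent initial values, the convergence has an order that does not depend on the index.
- **Sharpness** (Section 6). In this generality the Riccati operator need not be bounded, it need not be absolutely continuous in time, and the order of convergence cannot be improved.

Several ingredients are borrowed. The Lur'e form is that of [12, 13, 16]. Maximal solutions of Stieltjes-type inequalities appear in the finite-dimensional singular theory of Clements and Anderson [3]. Distributional solutions under a polynomial resolvent bound were used by Opmeer [11], and our space of consistent values is a version of the Wong limit [17]. Replacing $E$ by $E-\varepsilon A$ is the classical pencil regularization [2], which for $E=I$ is the Yosida approximation.

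Section 2 states the problem, and Section 3 proves existence of the optimal control. The Riccati equation is derived in Section 4 and approximated in Section 5. Section 6 contains the examples.

## 2. Problem statement

All Hilbert spaces are complex and separable, and $c$ denotes a constant that may change from line to line. Consider

$$\frac{d}{dr}Ex(r)=Ax(r)+Bu(r),\quad t<r<t_f,\qquad Ex(t)=z,\tag{2.1}$$

where $0\le t<t_f$, $E\in\mathcal L(\mathcal X,\mathcal Z)$, $B\in\mathcal L(\mathcal U,\mathcal Z)$, and $A:D(A)\subset\mathcal X\to\mathcal Z$ is closed. Let $\mathcal X_A$ be $D(A)$ with the graph norm. The following is assumed throughout.

**Assumption 1.** There are $\omega\ge1$, $M>0$ and an integer $\nu\ge0$ such that, for $\operatorname{Re}s\ge\omega$, the operator $sE-A:\mathcal X_A\to\mathcal Z$ has an inverse $\Phi(s)$ with $\|\Phi(s)\|\le M|s|^\nu$.

Since $A\Phi(s)=sE\Phi(s)-I$, a polynomial bound in $\mathcal L(\mathcal Z,\mathcal X)$ is equivalent. The assumption therefore says that the complex resolvent index is finite [6, 7].

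It holds for a Weierstraß form of any nilpotency degree whose dynamical part generates a $C_0$-semigroup, because $\Phi$ then consists of a semigroup resolvent and a polynomial. It also holds if $\mathcal X=\mathcal Z$, $E=E^*\ge0$, $A$ is dissipative and $\omega E-A$ is invertible; compare [6]. Indeed, $(sE-A)x=f$ gives $\langle Ex,x\rangle\le\|f\|\|x\|$ and $x=\Phi(\omega)(f+(\omega-s)Ex)$. Hence $\|x\|\le c|s|^2\|f\|$, and the method of continuity gives invertibility. Here $E$ need not have closed range.

For $w=(x,u)\in\mathcal W:=\mathcal X_A\times\mathcal U$ write

$$\mathcal Ew=Ex,\qquad \mathcal Aw=Ax+Bu.$$

The weights are arbitrary operators $\mathcal C\in\mathcal L(\mathcal W,\mathcal Y)$ and $H\in\mathcal L(\mathcal Z,\mathcal Y_f)$. The usual weights $Q,R,G$ correspond to $\mathcal Cw=(Q^{1/2}x,R^{1/2}u)$ and $G=E^*H^*HE$.

If $T(s)$ is holomorphic and polynomially bounded on a right half-plane, $T(\partial)$ denotes convolution with its inverse Laplace transform. This operator is causal and preserves smoothness. In particular, $s^{-\nu-2}\Phi(s)$ is the transform of a norm-continuous function $\Psi$ that vanishes on $(-\infty,0]$, and $\Phi(\partial)f=\partial^{\nu+2}(\Psi*f)$. On distributions with support bounded below, $\Phi(\partial)$ is the inverse of $E\partial-A$.

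For $z\in\mathcal Z$ and $u\in L^2(t,t_f;\mathcal U)$, extended by zero, the *trajectory* of (2.1) is

$$w=(x,u),\qquad x=\Phi(\partial)(z\delta_t+Bu).$$

Its restriction to $(-\infty,t_f)$ does not depend on how $u$ is continued beyond $t_f$. Any continuous solution of (2.1), extended by zero, agrees with it there.

The control $u$ is *admissible*, written $u\in\mathcal U_a(t,z)$, if the weighted signals contain no impulses. Precisely, on $(-\infty,t_f)$ the distribution $\mathcal Cw$ must be square integrable, and $H\mathcal Ew$ must be a function with a continuous representative on $[t,t_f]$. The *output* is then

$$\mathbf y=(\mathcal Cw,\;H\mathcal Ew(t_f))\in\mathbf Y:=L^2(0,t_f;\mathcal Y)\times\mathcal Y_f.$$

The cost and the optimal cost are

$$J(z,u;t)=\|\mathbf y\|^2=\int_t^{t_f}\|\mathcal Cw\|^2dr+\|HEx(t_f)\|^2,\qquad V(t,z)=\inf_{u\in\mathcal U_a(t,z)}J(z,u;t).$$

We set $V(t_f,z)=\|Hz\|^2$.

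A *smooth trajectory* on an interval is a $C^\infty$ function $w$ with values in $\mathcal W$ and $\mathcal E\dot w=\mathcal Aw$. A *chain* is a sequence $(w_j)_{j\ge0}$ in $\mathcal W$ with $\mathcal Ew_{j+1}=\mathcal Aw_j$. Let $\mathcal D$ be the set of first entries of chains. Equivalently, $\mathcal D$ is the largest subspace with $\mathcal A\mathcal D\subset\mathcal E\mathcal D$. Elements of $\mathcal Z_c:=\mathcal E\mathcal D$ are called *consistent*. Taking infima over chains, define

$$\|w\|_{\mathcal D}=\inf_{w_0=w}\sum_{j=0}^{\nu+2}\|w_j\|,\qquad \|z\|_c=\inf_{\mathcal Ew_0=z}\sum_{j=0}^{\nu+1}\|w_j\|.$$

Both normed spaces are separable, being continuous images of subspaces of $\mathcal W^{\nu+3}$. The maps $\mathcal E,\mathcal A:\mathcal D\to\mathcal Z_c$ are bounded.

**Lemma 2.1.**

1. A smooth trajectory takes values in $\mathcal D$ and is $C^\infty$ for $\|\cdot\|_{\mathcal D}$.
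2. Every $w_0\in\mathcal D$ is the initial value of a smooth trajectory on $[0,\infty)$ whose control has compact support.
3. $V(t,z)\le c\|z\|_c^2$ for all $z\in\mathcal Z_c$ and $t\in[0,t_f]$.

*Proof.* **1.** The sequence $(w^{(j)}(r))_j$ is a chain. Chains form a vector space, so Taylor's formula for finitely many derivatives of $w$ gives Taylor's formula in $\mathcal D$.

**2.** Take a chain $(w_j)$. By Borel's lemma there is $p\in C_c^\infty(\mathbb R;\mathcal W)$ with $p^{(j)}(0)=w_j$ for all $j$. All derivatives of $\mathcal Ap-\mathcal E\dot p$ vanish at $0$, so $f=1_{(0,\infty)}(\mathcal Ap-\mathcal E\dot p)$ is smooth. The required trajectory is $p+(\Phi(\partial)f,0)$.

**3.** Take a chain with $\mathcal Ew_0=z$, and let $p(r)=\sum_{j\le\nu+1}r^jw_j/j!$. Then $\mathcal Ap-\mathcal E\dot p=r^{\nu+1}\mathcal Aw_{\nu+1}/(\nu+1)!$. Hence $p+(\Psi\mathcal Aw_{\nu+1},0)$ is a continuous solution on $[0,\infty)$ starting from $z$. On $[0,t_f]$ it is bounded by $c\sum_{j\le\nu+1}\|w_j\|$. Translate it to start at time $t$. ∎

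## 3. Existence of the optimal control

Let $\mathcal S_t$ be the space of smooth trajectories on $(-\infty,t_f]$ that vanish near $(-\infty,t]$. Let $\mathcal N_t\subset\mathbf Y$ be the closure of their outputs, and let $\Gamma_t$ be the orthogonal projection onto $\mathcal N_t$. Then $\Gamma_{t_f}=0$. For $t<t_f$ we have $\mathcal S_t=\bigcup_{t'>t}\mathcal S_{t'}$, and so

$$\Gamma_{t'}\uparrow\Gamma_t\quad\text{strongly as }t'\downarrow t.\tag{3.1}$$

Fix mollifiers $\varphi_h\ge0$ with integral one and compact support in $(0,h)$, and put $w^h=\varphi_h*w$. If $u\in\mathcal U_a(t,z)$, then $w^h$ is a smooth trajectory on $[t+h,t_f]$, and

$$\mathbf y^h:=(\mathcal Cw^h,H\mathcal Ew^h(t_f))\to\mathbf y\quad\text{in }\mathbf Y.$$

If $z=0$, then $w^h\in\mathcal S_t$.

**Proposition 3.1.** Let $u\in\mathcal U_a(t,z)$ have output $\mathbf y$. Then $(I-\Gamma_t)\mathbf y$ is independent of $u$ and linear in $z$, and

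$$V(t,z)=\|(I-\Gamma_t)\mathbf y\|^2,\qquad J(z,u;t)=V(t,z)+\|\Gamma_t\mathbf y\|^2.\tag{3.2}$$

Moreover, $V(t,z)$ is the infimum of the cost over the trajectories $w+\mathcal S_t$.

*Proof.* We have $\mathcal U_a(t,z)=u+\mathcal U_a(t,0)$. The outputs of $\mathcal U_a(t,0)$ include those of $\mathcal S_t$, and by mollification they lie in $\mathcal N_t$. All claims follow from the projection theorem. ∎

**Assumption 2.** $\|u\|_{L^2(0,t_f)}+\|H\mathcal Ew(t_f)\|\le c\|\mathcal Cw\|_{L^2(0,t_f)}$ for all $w=(x,u)\in\mathcal S_0$.

This holds, for example, when $R$ is coercive and $H=0$. It can also hold with $R=0$, as for the system $0=x+u$ with $Q=I$.

**Theorem 3.2.** Let Assumptions 1 and 2 hold. If $\mathcal U_a(t,z)\ne\emptyset$, in particular if $z\in\mathcal Z_c$, there is exactly one optimal control $u^{opt}$.

*Proof.* Right translation preserves $\mathcal S_0$ and does not increase $\|\mathcal Cw\|_{L^2(0,t_f)}$. Assumption 2 therefore gives

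$$\|u\|_{L^2}+\sup_{r\le t_f}\|H\mathcal Ew(r)\|\le c\|\mathcal Cw\|_{L^2},\qquad w\in\mathcal S_0.\tag{3.3}$$

By mollification, (3.3) extends to $\mathcal U_a(t,0)$. Thus $u\mapsto\mathbf y$ is injective on that space.

Now let the outputs of $w_n\in\mathcal S_t$ converge to $\mathbf y\in\mathcal N_t$. By (3.3), the controls converge in $L^2$ to some $u$, and $H\mathcal Ew_n$ converges uniformly. As distributions on $(-\infty,t_f)$, the $w_n$ converge to the trajectory of $u$. Hence $u\in\mathcal U_a(t,0)$, with output $\mathbf y$.

So $u\mapsto\mathbf y$ is a bijection from $\mathcal U_a(t,0)$ onto $\mathcal N_t$. Exactly one element of $\mathcal U_a(t,z)$ therefore satisfies $\Gamma_t\mathbf y=0$, and (3.2) finishes the proof. ∎

## 4. Derivation of differential Riccati equations

For a Hermitian form $\Pi$ write $\Pi[z]=\Pi[z,z]$. For a finite Borel measure $\mu$ on $(0,t_f]$, let $L^2_\mu=L^2((0,t_f],\mu;\ell^2)$.

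**Definition 4.1.** A *solution of the Riccati equation* consists of uniformly bounded Hermitian forms $\Pi(t)$ on $\mathcal Z_c$, measurable in $t\in[0,t_f]$, a measure $\mu$, and a bounded linear map $K:\mathcal D\to L^2_\mu$. With $K(r)w:=(Kw)(r)$, they must satisfy

$$\Pi(t)[\mathcal Ew]=\|H\mathcal Ew\|^2+\int_t^{t_f}\big(2\operatorname{Re}\Pi(r)[\mathcal Ew,\mathcal Aw]+\|\mathcal Cw\|^2\big)dr-\int_{(t,t_f]}\|K(r)w\|^2d\mu(r)\tag{4.1}$$

for all $w\in\mathcal D$ and $t\in[0,t_f]$.

It is convenient to set

$$F_w(t)=\Pi(t)[\mathcal Ew]+\int_0^t\big(2\operatorname{Re}\Pi(r)[\mathcal Ew,\mathcal Aw]+\|\mathcal Cw\|^2\big)dr.\tag{4.2}$$

Then (4.1) is equivalent to

$$\Pi(t_f)[z]=\|Hz\|^2,\qquad F_w(b)-F_w(a)=\|1_{(a,b]}Kw\|^2\quad(a\le b).\tag{4.3}$$

In particular, by polarization, $\Pi(\cdot)[z,z']$ is right-continuous.

For a smooth trajectory $w$ on $[t,t_f]$, the signal $r\mapsto K(r)w(r)$ is defined by the Bochner integral

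$$\mathcal K_tw=1_{(t,t_f]}K(w(t))+\int_t^{t_f}1_{(r,t_f]}K(\dot w(r))\,dr\in L^2_\mu.\tag{4.4}$$

Note that $\mathcal K_{t'}w=1_{(t',t_f]}\mathcal K_tw$ for $t'\ge t$. Define

$$\mathcal M_t=\overline{\mathcal K_t\mathcal S_t},\qquad \mathcal H_t=\overline{\operatorname{span}}\{1_{(a,b]}Kw:\ t\le a<b\le t_f,\ w\in\mathcal D\}.$$

By (4.4), $\mathcal K_tw$ always lies in $\mathcal H_t$.

We call a solution *complete* if $\mathcal M_t=\mathcal H_t$ for all $t$. This means that the closed-loop equation $\mathcal K_tw=v$ can be solved approximately, starting from rest, for every $v\in\mathcal H_t$. The condition plays the role of the rank condition in [16].

**Lemma 4.2.** For every solution and every smooth trajectory $w=(x,u)$ on $[t,t_f]$,

$$J(Ex(t),u;t)=\Pi(t)[Ex(t)]+\|\mathcal K_tw\|^2.\tag{4.5}$$

*Proof.* Take a uniform grid $t=t_0<\dots<t_n=t_f$ with step $h$. Let $r^-\le r<r^+$ be the grid points adjacent to $r$. Summation by parts gives

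$$f_h:=\sum_j1_{(t_j,t_{j+1}]}K(w(t_j))=1_{(t,t_f]}K(w(t))+\int_t^{t_f}1_{(r^+,t_f]}K(\dot w(r))\,dr.$$

By dominated convergence, $f_h\to\mathcal K_tw$. By (4.3),

$$\|f_h\|^2=\sum_j\big(F_{w(t_j)}(t_{j+1})-F_{w(t_j)}(t_j)\big).$$

Put $z=\mathcal Ew$, so that $\dot z=\mathcal Aw$. Lemma 2.1 gives

$$\Pi(t_{j+1})[z(t_j)]=\Pi(t_{j+1})[z(t_{j+1})]-2h\operatorname{Re}\Pi(t_{j+1})[z(t_j),\dot z(t_j)]+O(h^2).$$

Substituting and telescoping,

$$\|f_h\|^2=\|Hz(t_f)\|^2-\Pi(t)[z(t)]+\int_t^{t_f}\|\mathcal Cw\|^2dr+2\operatorname{Re}\int_t^{t_f}\big(\Pi(r)-\Pi(r^+)\big)[z(r^-),\dot z(r^-)]\,dr+O(h).$$

The last integrand is bounded, and it tends to zero pointwise by right-continuity. Letting $h\to0$ proves (4.5). ∎

By Proposition 3.1 and Lemma 2.1, $V(t,\cdot)$ is a Hermitian form on $\mathcal Z_c$, bounded uniformly in $t$. The next lemma shows that its Riccati residual is a positive measure.

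**Lemma 4.3.** Let $\Pi(t)[z]=V(t,z)$. For each $w\in\mathcal D$, the function $F_w$ in (4.2) is well defined, right-continuous and nondecreasing.

*Proof.* Let $p$ be a smooth trajectory on $[0,\infty)$ with $p(0)=w$, and put $z=\mathcal Ew$. Let $\mathbf y$ be the output of $p(\cdot-t)$ on $[t,t_f]$. The projection $\Gamma_{t+h}$ ignores the part of $\mathbf y$ before $t+h$. Applying (3.2) at $t$ and at $t+h$ therefore gives

$$\Pi(t+h)[\mathcal Ep(h)]-\Pi(t)[z]+\int_0^h\|\mathcal Cp\|^2dr=\|\Gamma_t\mathbf y\|^2-\|\Gamma_{t+h}\mathbf y\|^2\ge0.\tag{4.6}$$

In $\mathcal Z_c$ we have $\mathcal Ep(h)=z+h\mathcal Aw+O(h^2)$. Together with (3.1), this shows that $\Pi(t+h)[z]\to\Pi(t)[z]$ as $h\downarrow0$. By polarization, every $\Pi(\cdot)[z,z']$ is right-continuous, hence measurable.

Inequality (4.6) also gives, uniformly in $t$,

$$\Pi(t+h)[z]-\Pi(t)[z]+h\big(2\operatorname{Re}\Pi(t+h)[z,\mathcal Aw]+\|\mathcal Cw\|^2\big)\ge-ch^2.$$

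Sum this over a uniform grid of $[a,b]$. Right-endpoint Riemann sums of a bounded right-continuous function converge to its integral, by dominated convergence. Hence $F_w(b)\ge F_w(a)$. ∎

We can now state the main result.

**Theorem 4.4.** Let Assumption 1 hold, and let $\mathcal C$ and $H$ be arbitrary.

1. Equation (4.1) has a solution with $\Pi(t)[z]=V(t,z)$ for all $t$ and all $z\in\mathcal Z_c$. If $V(\cdot,z)$ is absolutely continuous for every such $z$, then $\mu$ can be taken to be Lebesgue measure.

2. Every solution satisfies $\Pi(t)[z]\le V(t,z)$. Equality holds for all $t$ and $z$ if and only if the solution is complete. In particular, all complete solutions have the same $\Pi$.

3. Fix a complete solution. Let $z\in\mathcal Z$, not necessarily consistent, and let $u\in\mathcal U_a(t,z)$ have trajectory $w$. The limit
$$\mathcal K_tw:=\lim_{t'\downarrow t}\ \lim_{h\to0}\mathcal K_{t'}w^h$$
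exists in $L^2_\mu$, agrees with (4.4) for smooth trajectories, and satisfies
$$J(z,u;t)=V(t,z)+\|\mathcal K_tw\|^2.\tag{4.7}$$
Thus $u$ is optimal if and only if it satisfies the feedback law $\mathcal K_tw=0$. Under Assumption 2, exactly one element of $\mathcal U_a(t,z)$ does so.

4. If $H=0$, there is a complete solution in which $\mu$ is Lebesgue measure and the $K(t)$ are uniformly bounded operators from $\mathcal D$ to $\ell^2$. For each $(x,u)\in\mathcal D$, the function $\Pi(\cdot)[Ex]$ is Lipschitz, $\Pi(t_f)=0$, and almost everywhere
$$\frac d{dt}\Pi(t)[Ex]+2\operatorname{Re}\Pi(t)[Ex,Ax+Bu]+\|\mathcal C(x,u)\|^2=\|K(t)(x,u)\|^2.\tag{4.8}$$
For smooth trajectories, $(\mathcal K_tw)(r)=K(r)(x(r),u(r))$.

*Proof.* **1.** Let $\Pi=V$. We construct $K$ by Naimark's dilation argument. By Lemma 4.3, $w\mapsto F_w(b)-F_w(a)$ is a nonnegative Hermitian form on $\mathcal D$, bounded by $c\|w\|_{\mathcal D}^2$. For $\mathcal D$-valued step functions with disjoint steps, set

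$$\Big\|\sum_j1_{(a_j,b_j]}w_j\Big\|^2=\sum_j\big(F_{w_j}(b_j)-F_{w_j}(a_j)\big).$$

This is unchanged under refinement and comes from a semi-inner product. Factor out the null vectors and complete. The resulting Hilbert space is separable, because $\mathcal D$ is separable and each $F_w$ is right-continuous.

Multiplication by $1_{(0,t]}$ defines a right-continuous resolution of the identity on this space. By the spectral theorem, the space is a countable orthogonal sum of spaces $L^2(\mu_j)$ over $(0,t_f]$, on which these projections again act by multiplication. Choose a finite measure $\mu$ with $\mu_j\ll\mu$ for all $j$. The map

$$(f_j)_j\mapsto\big(f_j\sqrt{d\mu_j/d\mu}\big)_j$$

is an isometry into $L^2_\mu$ that commutes with multiplication by indicators. Let $Kw$ be the image of the constant function $w$. Then $K$ is bounded and (4.3) holds.

If every $V(\cdot,z)$ is absolutely continuous, so is every $F_w$. The vectors $1_{(a,b]}w$ then have absolutely continuous spectral measures. They span a dense subspace, so all $\mu_j$ are absolutely continuous and Lebesgue measure can be used.

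**2.** Apply (4.5) to the trajectories $w+\mathcal S_t$ and take the infimum. By Proposition 3.1, every smooth trajectory $w$ on $[t,t_f]$ satisfies

$$V(t,\mathcal Ew(t))=\Pi(t)[\mathcal Ew(t)]+\operatorname{dist}(\mathcal K_tw,\mathcal M_t)^2.\tag{4.9}$$

With Lemma 2.1 this gives $\Pi\le V$, with equality for a complete solution.

Conversely, suppose that $\Pi=V$. By (4.9), $\mathcal K_{t'}w\in\mathcal M_{t'}\subset\mathcal M_t$ whenever $t'\ge t$ and $w$ is a smooth trajectory on $[t',t_f]$. Fix $w_0\in\mathcal D$, a smooth trajectory $p$ with $p(0)=w_0$, and a uniform grid $(t_j)$ of $[a,b]\subset[t,t_f]$ with step $h$. Then $\mathcal M_t$ contains

$$\sum_j(\mathcal K_{t_j}-\mathcal K_{t_{j+1}})\,p(\cdot-t_j)=1_{(a,b]}Kw_0+\int_0^h\Big(\sum_j1_{(t_j+r,t_{j+1}]}\Big)K(\dot p(r))\,dr.$$

The intervals in the last sum are disjoint, so the integral has norm $O(h)$. Hence $1_{(a,b]}Kw_0\in\mathcal M_t$, and the solution is complete.

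**3.** Comparing (4.5) with (3.2) gives

$$\|\mathcal K_{t'}w\|=\|\Gamma_{t'}\mathbf y\|\tag{4.10}$$

for smooth trajectories on $[t',t_f]$. Now let $w$ be admissible and $t'>t$. Apply (4.10) to $w^h-w^{h'}$ with $h,h'<t'-t$. Since $\mathbf y^h\to\mathbf y$, the functions $\mathcal K_{t'}w^h$ converge to a limit of norm $\|\Gamma_{t'}\mathbf y\|$.

The limits for different $t'$ are restrictions of one another. By (3.1) and monotone convergence, they converge as $t'\downarrow t$ to a function of norm $\|\Gamma_t\mathbf y\|$. Thus (4.7) follows from (3.2). For smooth $w$ we have $w^h\to w$ in $C^1([t',t_f];\mathcal D)$, so the two definitions agree. The last assertion is Theorem 3.2.

**4.** Let $H=0$ and $a<b$. An admissible trajectory starting at $a$ can be translated to start at $b$ and truncated at $t_f$. This does not increase its cost, so $V(b,z)\le V(a,z)$. Combining this with Lemma 4.3,

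$$0\le\Pi(a)[\mathcal Ew]-\Pi(b)[\mathcal Ew]\le c(b-a)\|w\|_{\mathcal D}^2,\qquad 0\le F_w(b)-F_w(a)\le c(b-a)\|w\|^2_{\mathcal D}.$$

By part 1 we may use Lebesgue measure, and then $\|K(r)w\|\le c\|w\|_{\mathcal D}$ almost everywhere.

Take a countable dense $(\mathbb Q+i\mathbb Q)$-subspace of $\mathcal D$. Outside a single null set, $K(r)$ is linear and bounded on this subspace, so it extends to $\mathcal D$. Put $K(r)=0$ on the null set. Differentiating (4.1) gives (4.8). Finally, the functions $f_h$ in the proof of Lemma 4.2 converge uniformly to $K(r)w(r)$. ∎

## 5. Calculation of the control without projections

For $0<\varepsilon\le1/\omega$, consider the regularized system

$$\dot\zeta=\mathcal Aw,\qquad\zeta=(\mathcal E-\varepsilon\mathcal A)w,\qquad\zeta(0)=z,\tag{5.1}$$

with cost $\int_0^{t_f}\|\mathcal Cw\|^2dr+\|H\zeta(t_f)\|^2$. Here $x=(E-\varepsilon A)^{-1}(\zeta+\varepsilon Bu)$. Thus $\dot\zeta=A_\varepsilon\zeta+B_\varepsilon u$ and $\mathcal Cw=C_\varepsilon\zeta+D_\varepsilon u$, with the bounded operators

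$$A_\varepsilon=A(E-\varepsilon A)^{-1},\qquad B_\varepsilon=E(E-\varepsilon A)^{-1}B,\qquad C_\varepsilon\zeta+D_\varepsilon u=\mathcal C\big((E-\varepsilon A)^{-1}(\zeta+\varepsilon Bu),\,u\big).$$

**Assumption 3.** We have $\|u\|\le c\|\mathcal Cw\|$ for all $w=(x,u)\in\mathcal W$. Also, after enlarging $\omega$ if necessary, every smooth trajectory on $(-\infty,0]$ with bounded support satisfies

$$\|H\mathcal Ew(0)\|^2\le c\int_{-\infty}^0e^{-2\omega r}\|\mathcal Cw(r)\|^2dr.$$

This implies Assumption 2 on every horizon. It holds if $R$ is coercive and $H=0$. By variation of constants, it also holds if $R$ is coercive, the system has a Weierstraß form as in Section 2, and $G$ vanishes on the algebraic part. The first inequality provides $\Lambda\in\mathcal L(\mathcal Y,\mathcal U)$ with $\Lambda\mathcal C(x,u)=u$, and it makes $D_\varepsilon^*D_\varepsilon$ coercive.

A preliminary feedback removes the cross term from the cost. The classical theory [4, Section 9.1] then shows that

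$$\begin{gathered}\dot\Pi_\varepsilon+A_\varepsilon^*\Pi_\varepsilon+\Pi_\varepsilon A_\varepsilon+C_\varepsilon^*C_\varepsilon=L_\varepsilon^*D_\varepsilon^*D_\varepsilon L_\varepsilon,\qquad\Pi_\varepsilon(t_f)=H^*H,\\ L_\varepsilon=(D_\varepsilon^*D_\varepsilon)^{-1}(B_\varepsilon^*\Pi_\varepsilon+D_\varepsilon^*C_\varepsilon),\end{gathered}\tag{5.2}$$

has a unique self-adjoint solution in $\mathcal L(\mathcal Z)$. The regularized problem has optimal control $u_\varepsilon=-L_\varepsilon\zeta$ and minimum cost $V^\varepsilon=\langle\Pi_\varepsilon(0)z,z\rangle$. Equation (5.2) uses no projection, and no knowledge of $\mathcal D$ or of the index.

To compare the two systems, put $\sigma=s/(1+\varepsilon s)$. For $\operatorname{Re}s\ge a>0$,

$$|\sigma|\le\min(|s|,1/\varepsilon),\qquad\operatorname{Re}\sigma\ge\frac a{1+\varepsilon a}\ge a-\varepsilon a^2.\tag{5.3}$$

Let $a_0=2(\omega+2)$ and $\varepsilon\le1/a_0$. Then $\operatorname{Re}s\ge a_0$ implies $\operatorname{Re}\sigma\ge\omega+2$.

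Call a distribution $f$ supported in $[0,\infty)$ *tame with constant $m$* if it has a Laplace transform with $\|\hat f(s)\|\le m|s|^\nu$ for $\operatorname{Re}s\ge\omega+1$. For such $f$, the Paley–Wiener theorem defines $\Sigma_\varepsilon f\in L^2_{loc}[0,\infty)$ by

$$\widehat{\Sigma_\varepsilon f}(s)=(1+\varepsilon s)^{-1}\hat f(\sigma).$$

The transforms of (2.1), with $t=0$, and of (5.1) are, respectively,

$$(s\mathcal E-\mathcal A)\hat w=z,\qquad(\sigma\mathcal E-\mathcal A)\hat w=(1+\varepsilon s)^{-1}z.\tag{5.4}$$

Therefore $\Sigma_\varepsilon$ maps trajectories starting from $z$ to regularized trajectories starting from $z$.

Let $T(s)u=\mathcal C(\Phi(s)Bu,u)$ and $T_\varepsilon(s)=T(\sigma)$. Since $\varepsilon\dot\zeta+\zeta=\mathcal Ew$, the regularized trajectory with $z=0$ and control $v$ satisfies

$$\mathcal Cw=T_\varepsilon(\partial)v,\qquad\hat\zeta=(1+\varepsilon s)^{-1}E\Phi(\sigma)B\hat v.\tag{5.5}$$

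**Lemma 5.1.**

1. On $L^2(0,\infty)$, $\Sigma_\varepsilon$ is a contraction and tends strongly to $I$. If $f\in C[0,\infty)$ has compact support, then $\Sigma_\varepsilon f\to f$ uniformly. If $f\in H^1(0,\infty)$ is supported in $[0,t_f+2]$, then $\|\Sigma_\varepsilon f-f\|_{L^2}\le c\sqrt\varepsilon\|\dot f\|_{L^2}$.
2. Let $\varepsilon$ be small and $\sqrt\varepsilon\le\theta\le1$. If $f$ is tame with constant $m$ and vanishes on $(-\infty,t_f+\theta)$, then
$$\|\Sigma_\varepsilon f\|_{L^2(0,t_f)}\le c\,m\,\varepsilon^{-\nu-3}\exp\Big(-\frac{\theta^2}{4\varepsilon(t_f+1)}\Big).$$

*Proof.* **1.** For $\eta\in\mathbb R^2$,

$$\frac1{\pi\varepsilon}\int_{\mathbb R^2}e^{-s|\xi|^2-|\xi-\eta|^2/\varepsilon}d\xi=\frac{e^{-\sigma|\eta|^2}}{1+\varepsilon s}.$$

Comparing Laplace transforms, we obtain

$$(\Sigma_\varepsilon f)(|\xi|^2)=\frac1{\pi\varepsilon}\int_{\mathbb R^2}e^{-|\xi-\eta|^2/\varepsilon}f(|\eta|^2)\,d\eta.$$

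The isometry $f\mapsto\pi^{-1/2}f(|\cdot|^2)$ thus turns $\Sigma_\varepsilon$ into the heat semigroup $e^{\varepsilon\Delta/4}$ on the plane. The claims are standard properties of that semigroup. For the last one, use $\|e^{\varepsilon\Delta/4}g-g\|\le\sqrt\varepsilon\|\nabla g\|$.

**2.** Put $\tau=t_f+\theta$. Laplace inversion gives $f=\partial^{\nu+2}g$, with $g$ continuous and $\|g(r)\|\le cme^{(\omega+1)r}$. The function $g$ also vanishes before $\tau$. Hence

$$\|\hat f(\sigma)\|\le cm|\sigma|^{\nu+2}e^{-\tau\operatorname{Re}\sigma}\qquad(\operatorname{Re}\sigma\ge\omega+2).$$

By (5.3) and Plancherel's theorem on a line $\operatorname{Re}s=a\ge a_0$,

$$\|\Sigma_\varepsilon f\|_{L^2(0,t_f)}\le cm\,\varepsilon^{-\nu-5/2}e^{at_f-\tau(a-\varepsilon a^2)}.$$

Choose $a=\theta/(2\varepsilon\tau)$, which exceeds $a_0$ for small $\varepsilon$. ∎

**Theorem 5.2.** Let Assumptions 1 and 3 hold.

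1. Suppose that $z\in\mathcal Z$ has an admissible control on $[0,t_f']$ for some $t_f'>t_f$. Then, as $\varepsilon\to0$,
$$\langle\Pi_\varepsilon(0)z,z\rangle\to V(0,z),\qquad u_\varepsilon\to u^{opt}\ \text{ in }L^2(0,t_f;\mathcal U).$$
In particular, a complete solution of (4.1) satisfies $\Pi(t)[z]=\lim_{\varepsilon\to0}\langle\Pi_\varepsilon(t)z,z\rangle$ for all $z\in\mathcal Z_c$ and all $t$.
2. If $H=0$ and $z\in\mathcal Z_c$, there is a constant $c$, depending on the problem and on $z$, such that for small $\varepsilon$
$$|\langle\Pi_\varepsilon(0)z,z\rangle-V(0,z)|+\|u_\varepsilon-u^{opt}\|^2_{L^2(0,t_f)}\le c\sqrt{\varepsilon\log(1/\varepsilon)}.\tag{5.6}$$

*Proof of part 1.*

*Upper bound.* Let $w^0$ be any trajectory from $z$ that is admissible on $[0,t_f']$, and let $\mathbf y^0$ be its output on $[0,t_f]$. Choose a continuous cutoff that equals one on $[0,t_f+\theta]$, for some fixed $\theta\in(0,1]$, and is supported in $[0,t_f')$. It splits $\mathcal Cw^0$ into an $L^2$ function and a tame remainder vanishing before $t_f+\theta$. It splits $H\mathcal Ew^0$ in the same way, with a continuous first part.

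The regularized trajectory $\Sigma_\varepsilon w^0$ has

$$H\zeta(t_f)=e^{-t_f/\varepsilon}Hz+\frac1\varepsilon\int_0^{t_f}e^{-(t_f-r)/\varepsilon}(\Sigma_\varepsilon H\mathcal Ew^0)(r)\,dr.$$

By Lemma 5.1, the remainders contribute exponentially small terms, and the regularized output $\mathbf y^0_\varepsilon=(\Sigma_\varepsilon\mathcal Cw^0,H\zeta(t_f))$ converges to $\mathbf y^0$.

Every element of $\mathcal S_0$ extends smoothly beyond $t_f$, since its control does. The argument therefore applies to all of $w^0+\mathcal S_0$. By Proposition 3.1, $\limsup V^\varepsilon\le V(0,z)$.

*Lower bound.* Write the optimal regularized output as $\mathbf y_\varepsilon=\mathbf y^0_\varepsilon+(n_\varepsilon,b_\varepsilon)$. The second term is bounded, and it is the regularized output from rest for the control $v_\varepsilon=\Lambda n_\varepsilon$. Take a subsequence along which $(n_\varepsilon,b_\varepsilon)\rightharpoonup(n,b)$. Then $v_\varepsilon\rightharpoonup v=\Lambda n$. Extend these controls by zero.

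On the line $\operatorname{Re}s=a_0$, the functions $T(\sigma)\hat v_\varepsilon(s)$ converge weakly at each point to $T(s)\hat v(s)$, and they are bounded by $c|s|^\nu$. By dominated convergence, $T_\varepsilon(\partial)v_\varepsilon\to T(\partial)v$ weakly as distributions. So the trajectory $w$ of $v$ from rest has $\mathcal Cw=n$ on $(-\infty,t_f)$. By (3.3), $H\mathcal Ew^h$ converges uniformly. Hence $v\in\mathcal U_a(0,0)$.

It remains to identify $b$. Fix $e\in\mathcal Y_f$. Assumption 3 and the Riesz theorem give a kernel $k$, with $e^{-\omega r}k\in L^2(0,\infty;\mathcal L(\mathcal Y,\mathbb C))$, such that

$$\langle H\mathcal E\tilde w(r),e\rangle=(k*\mathcal C\tilde w)(r)$$

for all smooth trajectories $\tilde w$ starting from rest. By mollification, $\langle H\mathcal Ew(t_f),e\rangle=(k*n)(t_f)$. Taking transforms gives $\langle HE\Phi(s)Bu,e\rangle=\hat k(s)T(s)u$, so (5.5) yields

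$$\langle b_\varepsilon,e\rangle=((\Sigma_\varepsilon k)*n_\varepsilon)(t_f).$$

Splitting $k$ at $t_f+1$ and using Lemma 5.1 shows that $\Sigma_\varepsilon k\to k$ in $L^2(0,t_f)$. Thus $b=H\mathcal Ew(t_f)$.

Every weak limit point of $\mathbf y_\varepsilon$ is therefore an admissible output from $z$. Its squared norm is at most $V(0,z)$, so it is the optimal output. The upper bound makes the convergence strong, and applying $\Lambda$ gives $u_\varepsilon\to u^{opt}$. The last assertion follows from Lemma 2.1 and time invariance.

*Proof of part 2.* Let

$$\theta^2=4(t_f+1)(\nu+4)\,\varepsilon\log(1/\varepsilon),\qquad\tau=t_f+\theta.$$

The bound in Lemma 5.1(2) is then $cm\varepsilon$. Write $\|\cdot\|_a$ for the norm of $L^2(0,a)$, and $V_a$ for the optimal cost from $z$ on $[0,a]$. Theorem 4.4(4) and its proof, used with final time $t_f+1$, give

$$0\le V_\tau-V_{t_f}\le c\theta.\tag{5.7}$$

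Let $y^0$ be the output of a smooth trajectory from $z$ as in Lemma 2.1(2). Let $y^*$ be the optimal output on $[0,\tau]$, extended by zero. All constants below are independent of $\varepsilon$.

*Upper bound.* Extend the optimal control on $[0,\tau]$ by zero. Its output on the whole line is $y^*$ plus a distribution that vanishes before $\tau$ and is tame with a bounded constant. Applying $\Sigma_\varepsilon$ gives a regularized output $\bar y_\varepsilon$ with $\|\bar y_\varepsilon-\Sigma_\varepsilon y^*\|_{t_f}\le c\varepsilon$. Since $\Sigma_\varepsilon$ is a contraction,

$$V^\varepsilon\le\|\bar y_\varepsilon\|_{t_f}^2\le V_\tau+c\varepsilon.\tag{5.8}$$

*Lower bound.* We apply $\Sigma_\varepsilon$ in reversed time. On $(0,\tau)$ put $\eta(r)=y^*(\tau-r)$ and $f(r)=y^0(\tau-r)$, and extend both by zero. Let $T^\sharp(s)=T(\bar s)^*$.

By optimality, $y^*$ is orthogonal to $T(\partial)v$ for every $v\in C_c^\infty(0,\infty;\mathcal U)$. After reversing time, this says that $T^\sharp(\partial)\eta$ vanishes on $(-\infty,\tau)$. Since $T_\varepsilon^\sharp(s)=T^\sharp(\sigma)$, Lemma 5.1(2) gives

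$$\|T_\varepsilon^\sharp(\partial)\Sigma_\varepsilon\eta\|_{t_f}=\|\Sigma_\varepsilon T^\sharp(\partial)\eta\|_{t_f}\le c\varepsilon.$$

Put $q(r)=(\Sigma_\varepsilon\eta)(t_f-r)$. Reversing time again,

$$|\langle T_\varepsilon(\partial)v,q\rangle_{L^2(0,t_f)}|\le c\varepsilon\|v\|_{t_f}\qquad\text{for all }v\in L^2(0,t_f;\mathcal U).\tag{5.9}$$

The functions $y^0$ and $f$ are bounded and Lipschitz on $[0,\tau)$, uniformly in $\varepsilon$. Each is the sum of a Lipschitz function supported in $[0,t_f+2]$ and a tame remainder vanishing before $\tau$. Lemma 5.1 gives

$$\|\Sigma_\varepsilon y^0-y^0\|_{t_f}+\|\Sigma_\varepsilon f-y^0(t_f-\cdot)\|_{t_f}\le c\theta.\tag{5.10}$$

The optimal regularized output is $y_\varepsilon=\Sigma_\varepsilon y^0+T_\varepsilon(\partial)v_\varepsilon$, with $v_\varepsilon$ bounded. By (5.9) and (5.10),

$$V^\varepsilon\ge2\operatorname{Re}\langle y_\varepsilon,q\rangle-\|q\|_{t_f}^2\ge\|y^0\|_{t_f}^2-\|y^0-q\|_{t_f}^2-c\theta.$$

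Moreover,

$$\|y^0-q\|_{t_f}\le\|\Sigma_\varepsilon(f-\eta)\|_{t_f}+c\theta\le\|y^0-y^*\|_\tau+c\theta.$$

By (3.2), $\|y^0-y^*\|_\tau^2=\|y^0\|_\tau^2-V_\tau$. Therefore

$$V^\varepsilon\ge V_\tau-c\theta.\tag{5.11}$$

Together with (5.7) and (5.8), this bounds the first term in (5.6).

*The control.* We first estimate the time regularity of $y^*$. Let $n=y^*-y^0$ on $(0,\tau)$, with $n=0$ for negative times. This is an output from rest. So, for $h=\sqrt\varepsilon$, the function $\tilde y=y^0+n(\cdot-h)$ is an admissible output from $z$ on $[0,\tau]$. It is bounded on $(0,h)$ and equals $y^*(\cdot-h)+O(h)$ on $(h,\tau)$. By (3.2),

$$\|\tilde y-y^*\|_\tau^2=\|\tilde y\|_\tau^2-V_\tau\le ch-\int_{\tau-h}^\tau\|y^*\|^2dr.$$

It follows that $\|y^*(\cdot-h)-y^*\|_{L^2(\mathbb R)}^2\le ch$. The same argument applies to every smaller shift.

The average $g=h^{-1}\int_0^hy^*(\cdot-r)\,dr$ therefore satisfies $\|g-y^*\|\le ch^{1/2}$ and $\|\dot g\|\le ch^{-1/2}$. Lemma 5.1(1) now gives $\|\Sigma_\varepsilon y^*-y^*\|^2\le c\sqrt\varepsilon$.

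Finally, the projection theorem and (5.7), (5.8), (5.11) give

$$\|\bar y_\varepsilon-y_\varepsilon\|_{t_f}^2=\|\bar y_\varepsilon\|_{t_f}^2-V^\varepsilon\le c\theta,\qquad\|y^*-y^{opt}\|_{t_f}^2=\|y^*\|_{t_f}^2-V_{t_f}\le c\theta.$$

Hence $\|y_\varepsilon-y^{opt}\|_{t_f}^2\le c\theta$, and applying $\Lambda$ completes the proof. ∎

## 6. Examples

### 6.1. Radiality index 0

In the setting of [1], the system splits as $\dot x_1=\tilde A_1x_1+\tilde B_1u$ and $x_0=-\tilde B_0u$. The weight $R$ is coercive, and $G$ vanishes on the algebraic part. Assumptions 1–3 hold, and every $L^2$ control is admissible for every $z=Ex_i$ on every horizon. Theorem 5.2(1) therefore applies to all $x_i\in\mathcal X$ and all $Q\ge0$, without projecting $Q$.

Here the solution of (4.1) is explicit. Let

$$C_1x_1=(Q^{1/2}x_1,0),\qquad D_1u=(-Q^{1/2}\tilde B_0u,\,R^{1/2}u),\qquad\tilde R=D_1^*D_1.$$

Let $\Pi_1$ solve the classical Riccati equation for $(\tilde A_1,\tilde B_1,C_1,D_1)$ with the given final cost, and put $L_1=\tilde R^{-1}(\tilde B_1^*\Pi_1+D_1^*C_1)$. Completing the square shows that

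$$\Pi(t)[Ex]=\langle\Pi_1(t)x_1,x_1\rangle,\qquad K(t)w=\tilde R^{1/2}(u+L_1(t)x_1)$$

solve (4.1) with Lebesgue measure, after embedding $\mathcal U$ in $\ell^2$. This solution is complete because $\Pi=V$. For block-diagonal $Q$, the law $K(t)w(t)=0$ is the feedback of [1, Theorem 4.6].

Two statements in the cited version of [1] need adjustment. Take $\dot x_1=u$, $0=x_0+u$, with $Q=I$, $R=1$ and $G=0$.

- The constraint $x_0(0)=-u(0)$ imposed there can prevent attainment. For $x_i=(0,1)$ the infimum is $0$, but no continuous control with $u(0)=-1$ attains it. For this reason we prescribe only $Ex$ at the initial time.
- Here $\dot\Pi_1+1=\Pi_1^2/2$, whereas [1, (4.21a)] at $x=(1,0)$ reads $\dot\Pi_1+1=\Pi_1^2$. That equation holds along optimal trajectories, but not on all of $D(A)$.

### 6.2. An unbounded Riccati operator

Let $S=I-d^2/d\xi^2$ on $L^2(0,1)$ with Neumann conditions. Consider the state $x=(v,q)\in L^2\times L^2$ and

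$$\dot v=q,\qquad0=-Sv+u,\qquad J=\int_t^{t_f}\big(\|q\|^2+\|u\|^2\big)dr.$$

This is a Weierstraß form of nilpotency degree 2, with $\mathcal Z_c=D(S)\times\{0\}$.

In an eigenspace of $S$ with eigenvalue $\lambda$, the cost is $\int(|\dot v|^2+\lambda^2|v|^2)dr$. Its minimum is $\lambda\tanh((t_f-t)\lambda)|v(t)|^2$. Hence

$$\Pi(t)[(v,0)]=\langle S\tanh((t_f-t)S)v,v\rangle,\qquad K(t)w=q+\tanh((t_f-t)S)u,$$

and (4.8) follows from $u=Sv$. The form $\Pi(t)$ is unbounded for the norm of $\mathcal Z$. The bounded operator that gives the minimum cost in [1] thus has no counterpart already at nilpotency degree 2.

### 6.3. A singular measure

The last two examples use $t_f=1$ and the system

$$p_r=-p_\xi\quad(0<\xi<1),\qquad0=-p(r,0)+u(r),\qquad\frac d{dr}p(r,1)=q(r).\tag{6.1}$$

Take $\mathcal X=H^1(0,1)\times\mathbb C$, $\mathcal Z=L^2(0,1)\times\mathbb C^2$, and

$$E(p,q)=(p,0,p(1)),\qquad A(p,q)=(-p',-p(0),q),\qquad Bu=(0,u,0).$$

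Solving $sp+p'=f$ shows that Assumption 1 holds with $\omega=\nu=1$.

We use Davidson's similarity theorem [5]; see also Larson [10]. It states that an order isomorphism between complete nests of closed subspaces of separable Hilbert spaces is implemented by a bounded invertible operator, provided it preserves the dimensions of all orthogonal differences.

Let $\varrho$ be a nonatomic singular probability measure with support $[0,1]$. The theorem gives an invertible $S:L^2(0,1)\to L^2(\varrho)$ that maps $L^2(t,1)$ onto $L^2((t,1],\varrho)$ for every $t$. Scale it so that $S^*S\ge I$, and choose

$$\mathcal Cw=u,\qquad H(f,c_1,c_2)=(S^*S-I)^{1/2}f(1-\cdot).$$

Assumption 3 holds. For $w\in\mathcal S_0$ we have $p(1,\xi)=u(1-\xi)$, so $\|\mathbf y\|=\|Su\|$. Thus $\mathbf y\mapsto Su$ extends to a unitary map that takes each $\mathcal N_t$ onto $L^2((t,1],\varrho)$. By (4.10), every complete solution satisfies

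$$\|(\mathcal K_0w)(r)\|^2\,d\mu(r)=|(Su)(r)|^2\,d\varrho(r).$$

Hence $\mu$ cannot be absolutely continuous. By Theorem 4.4, $V(\cdot,z)$ fails to be absolutely continuous for some consistent $z$. The measure in (4.1) is therefore necessary.

### 6.4. The order of convergence is attained

For (6.1), now take $\mathcal Cw=(q,u)$ and $H=0$. Let $z$ be the initial value of the constant trajectory $p=u=-1$, $q=0$. Then $z\in\mathcal Z_c$ and $\hat q=se^{-s}(\hat u+1/s)$. So $q$ vanishes before time $1$, which gives $V(0,z)=0$ and $u^{opt}=0$.

**Proposition 6.1.** In this example there is $c'>0$ such that, for small $\varepsilon$,

$$\langle\Pi_\varepsilon(0)z,z\rangle\ge\|u_\varepsilon\|^2_{L^2(0,1)}\ge c'\sqrt{\varepsilon\log(1/\varepsilon)}.$$

*Proof.* Put $\ell=\log(1/\varepsilon)$, $b=\sqrt{\ell/\varepsilon}$ and $a=b/24$. Let $u$ be $u_\varepsilon$ extended by zero. By (5.4), the regularized trajectory has

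$$\hat q=\sigma e^{-\sigma}(\hat u+1/s).$$

By (5.6), $\|u\|^2+\|q\|^2_{L^2(0,1)}\le c\varepsilon b\le1$.

On the imaginary axis, $\operatorname{Re}\sigma=\varepsilon|\sigma|^2$. Hence $|\sigma e^{-\sigma}|\le\min(|s|,\varepsilon^{-1/2})$ there, and Plancherel's theorem gives

$$\|q\|_{L^2(0,\infty)}^2\le c(\varepsilon^{-1}\|u\|^2+\varepsilon^{-1/2})\le ca.\tag{6.2}$$

On the line $\operatorname{Re}s=b$, (5.3) gives $|\sigma e^{-\sigma}|\le\varepsilon^{-2}e^{-b}$. Thus $\|e^{b(1-r)}q\|_{L^2(0,1)}\le2\varepsilon^{-2}$. Since $3a=b/8$ and $\|q\|_{L^2(0,1)}\le1$, Hölder's inequality yields

$$\|e^{3a(1-r)}q\|_{L^2(0,1)}\le2\varepsilon^{-1/4}\le c\sqrt a.\tag{6.3}$$

Split the Laplace integral of $q$ at $r=1$. By (6.2), (6.3) and the Cauchy–Schwarz inequality, $|e^s\hat q(s)|\le c$ whenever $a/2\le\operatorname{Re}s\le2a$.

Let $\lambda=(s-a)/(s+a)$ and $|\lambda|\le1/20$, so that $|s-a|\le2a/19$. We have $s-\sigma=\varepsilon s^2/(1+\varepsilon s)$ and $\varepsilon a\to0$. For small $\varepsilon$ it follows that $|\sigma|\ge a/2$ and $\operatorname{Re}(s-\sigma)\ge\varepsilon a^2/2=\ell/1152$. Therefore

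$$|(s+a)(\hat u(s)+1/s)|\le ce^{-\ell/1152}\qquad(|\lambda|\le1/20).$$

Expand $(s+a)\hat u(s)=\sum_j\alpha_j\lambda^j$. The functions $\sqrt{2a}\,\lambda^j/(s+a)$ are the transforms of the orthonormal Laguerre basis, so $\sum_j|\alpha_j|^2=2a\|u\|^2$. Since $(s+a)/s=2/(1+\lambda)$, Cauchy's estimates give

$$|\alpha_j+2(-1)^j|\le c\,20^je^{-\ell/1152}.$$

Thus $|\alpha_j|\ge1$ for all $j\le c''\ell$, with a fixed $c''>0$. Consequently $\|u\|^2\ge c''\ell/(2a)=12c''\sqrt{\varepsilon\ell}$. ∎

## 7. Conclusions

A polynomial bound on the resolvent is enough for a finite-horizon Riccati theory of PDAEs with nonnegative weights. The optimal cost is the maximal solution of (4.1), and the optimal controls are those satisfying $\mathcal K_tw=0$. Under Assumption 3, the bounded equation (5.2) gives the cost and the control in the limit, without projections, for initial values with finite cost on a slightly longer horizon.

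Some limitations remain. The feedback law is implicit in general. The controls $u_\varepsilon$ converge in $L^2$, but they need not be admissible for the original system. The rate (5.6) is proved only for consistent initial values and no final cost. Irregular pencils are not covered.
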